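# A SQUARE-ROOT THRESHOLD FOR ADAPTIVE MIXTURE DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the adaptive mixtures estimator of Priebe and Marchette in its recursive EM form, with gain $1/n$, new terms of weight $1/n$, and means and variances confined to a slowly expanding sieve. For every univariate density with sub-Gaussian tails and every create rule respecting the sieve, a run with $O(n^a)$ terms, $a<1/2$, almost surely fails to converge at any rate $n^{-\gamma}$. The only exception is a finite normal mixture fitted with exactly the right number of distinct terms. The exponent $1/2$ is sharp at the standard normal density. For each $a\in(1/2,1)$, a rule tailored to that density creates on the order of $n^a$ terms and attains error $O(n^{a-1})$ with probability arbitrarily close to one.

Density estimation  Mixture model  Stochastic approximation  Method of sieves  EM algorithm  Lower bounds

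## 1. INTRODUCTION

An adaptive mixture uses each observation once, either to adjust a normal mixture or to add a term to it.$^{(1-3)}$ Priebe and Marchette$^{(1)}$ argue that the procedure is consistent when it is constrained to a sieve and terms are added suitably and slowly. They leave its rate open, but fit power laws $n^{-\gamma}$ to simulated errors and obtain $\gamma$ near $1/2$ for normal data. We ask whether their consistency statement can be improved to such a power law.

Earlier work does not decide this. Maximum likelihood over normal mixture sieves has algebraic rates, which are nearly parametric at normal mixtures,$^{(4,5)}$ but it requires the whole sample. For a fixed regular model, recursive EM with gain $1/n$ is slow when the observed information is a small fraction of the complete-data information.$^{(6,7)}$ The slowing caused by surplus terms has been studied for batch and population iterations with a fixed number of terms.$^{(8-10)}$ Rates and a gradient flow description are available for Newton's recursion,$^{(11,12)}$ which neither moves nor creates terms. The new difficulty in adaptive mixtures is that the create rule can observe the error and try to repair it.

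We show that, for sub-Gaussian densities and slowly expanding sieves, such repair needs about $\sqrt n$ terms. The sampling noise received after time $n$ has size $n^{-1/2}$. When the number of terms grows, some of this noise falls in directions which the updates correct very slowly. A rule using $n^a$ terms has only mass $n^{a-1}$ left with which to cancel it. Theorem 1 proves that no rule succeeds when $a<1/2$, even one that knows the true density. Theorem 2 constructs a successful rule at the standard normal density for each $a\in(1/2,1)$.

The principle that noise keeps a stochastic approximation off exceptional trajectories is familiar from Pemantle.$^{(13)}$ Here the dimension grows, the limit is random, and the rule reacts to the noise. We handle these features by comparing two independent continuations of one run. The construction uses the heat equation for normal densities, a well-known source of weak identifiability.$^{(14)}$

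Section 2 defines the procedure and Section 3 contains the results. Section 4 applies them to the examples of reference (1).

## 2. ADAPTIVE MIXTURES

Let $X_1,X_2,\ldots$ be independent with density $f$. Throughout, $f$ is *sub-Gaussian*, meaning that $Ee^{bX^2}<\infty$ for some $b>0$. A rational $b$ with this property is called *admissible*. For $\theta=(\mu,v)$ let $\phi_\theta$ be the normal density with mean $\mu$ and variance $v=\sigma^2$. Write $z=(x-\mu)/\sigma$ and $\phi=\phi_{(0,1)}$.

The estimate at time $n$ is
$$f_n=\sum_{i=1}^{m_n}\pi_i\phi_{\theta_i}.$$
It starts at a time $n_0\ge2$ from a finite mixture with positive weights, independent of later observations. Step $n$ uses $X=X_{n+1}$ in one of two ways.

An *update* sets $g_i=\phi_{\theta_i}(X)/(nf_n(X))$ and
$$\pi_i\leftarrow\pi_i(1-n^{-1}+g_i),\quad \mu_i\leftarrow\mu_i+g_i(X-\mu_i),\quad v_i\leftarrow v_i+g_i\{(X-\mu_i)^2-v_i\},\tag{1}$$
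with old values on the right. This is Titterington's recursive EM algorithm,$^{(6)}$ that is, formula (3) of reference (1) with the complete-data information.

A *creation* multiplies all weights by $1-1/n$ and adds a term of weight $1/n$ and mean $X$. We write $P_n=1$ for a creation and $P_n=0$ for an update.

The sieve is a nested sequence of boxes $B_n=[-\tau_n,\tau_n]\times[\delta_n,V_n]$ containing the $\theta_i$. A mean or variance that leaves $B_{n+1}$ under (1) is *clipped* to the nearest endpoint. There is no floor on the weights. New terms are placed inside the box with a margin:
$$|\mu|\le\tau_{n+1}-1,\qquad 2\delta_{n+1}\le v\le \bar v,\tag{2}$$
where $\bar v$ is any constant. Subject to (2), the *create rule* is arbitrary. The decision $P_n$, the new variance and the box $B_{n+1}$ may depend on $f$, on $X_1,\ldots,X_{n+1}$, and on independent randomization.

Fix $p\in[1,\infty]$. Let $\mathcal E$ be the event that the following three conditions hold, with possibly random constants.

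- **(A)** The boxes increase to $\mathbb R\times(0,\infty)$, with $\tau_n^2+V_n=o(\log n)$ and $1/\delta_n=O(n^{1/2})$. If $p<\infty$, also $\log(1/\delta_n)=o(\log n)$.
- **(B)** $m_n=O(n^a)$ for some $a<1/2$.
- **(C)** $\|f_n-f\|_p=O(n^{-\gamma})$ for some $\gamma>0$.

For example, reference (1) uses the box $[-m,m]\times[1/m,m]$ with $m$ terms. This satisfies (A) and (B) when $m_n\to\infty$ and $m_n=o(\sqrt{\log n})$.

We use standardized coordinates. Put
$$h(z)=\big(1,\ z,\ (z^2-1)/\sqrt2\big),\qquad \xi_{i,n}(x)=\frac{\phi_{\theta_i}(x)h(z_i)}{f_n(x)},\qquad \mathbf e=(1,0,0).$$
The coordinates of $h$ are orthonormal under $\phi$, and $\int\xi_{i,n}f_n=\mathbf e$. If bars denote values at time $N$, the *displacement* of term $i$ at time $n\ge N$ is
$$y_i^N(n)=\Big(\frac{\pi_i}{\bar\pi_i}-1,\ \frac{\mu_i-\bar\mu_i}{\bar\sigma_i},\ \frac{v_i/\bar v_i-1}{\sqrt2}\Big).$$
Before clipping, its increment at step $n$ is exactly
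$$n^{-1}D_i\{(1-P_n)\xi_{i,n}(X_{n+1})-\mathbf e\},\qquad D_i=\operatorname{diag}(\pi_i/\bar\pi_i,\ \sigma_i/\bar\sigma_i,\ v_i/\bar v_i).\tag{3}$$

## 3. RESULTS

We use the linear independence of distinct normal densities.$^{(15)}$ We also use Freedman's inequality:$^{(16)}$ a martingale starting at zero, with increments bounded by $R$ and total conditional variance at most $V$, ever exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2V+2Rt)\}$.

Call a term *$(c,b)$-quiet* at time $n$ if
$$\int|\xi_{i,n}|\,|f-f_n|\le n^{-c}\quad\text{and}\quad |\xi_{i,n}(x)|\le n^{1/3}+n^{-c}e^{bx^2}\ \text{ for all }x.$$

**Lemma 1.** *Almost surely on $\mathcal E$, for each $c\in(0,1/7]$ and admissible $b$ there is a $C$ such that the following holds for all large $N$. Any term that is $(c,b)$-quiet at times $N,\ldots,n-1$ has $|y_i^N(n)|\le CN^{-c}$.*

*Proof.* At time $k$ let $\tilde\xi=\xi\min(1,k^{1/3}/|\xi|)$. The expression in braces in (3) equals
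$$\Big[\tilde\xi(X)-\int\tilde\xi f\Big]+\Big[\int\tilde\xi f-\mathbf e\Big]+(1-P_k)(\xi-\tilde\xi)(X)-P_k\tilde\xi(X).$$
By induction we may suppose that the entries of $D_i$ are at most 2. Multiply by $D_i/k$ and sum from $N$.

With the entries of $D_i$ capped at 2, the first part is a martingale with increments $O(k^{-2/3})$. By Freedman's inequality and Borel–Cantelli, its supremum is at most $N^{-1/7}$ for all large $N$ and all $O(N)$ terms present at time $N$. The second part contributes $O(N^{-c})$ by quietness. So does the third, by the strong law for $e^{bX^2}$. The fourth contributes $O(N^{a-2/3})$ by (B).

Clipping at most doubles the bound in each coordinate. Indeed, suppose a coordinate of $y$ is positive at time $n$. Since it was last nonpositive it has not been clipped upwards, because the boxes are nested. It is therefore at most a difference of two partial sums of (3). Negative values are treated in the same way. ∎

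The next lemma shows that an algebraic rate nearly freezes every term.

**Lemma 2.** *Almost surely on $\mathcal E$, the parameters of each term converge, with positive limiting weight and variance. Clipping occurs finitely often, and the supremum $v_*$ of the limiting variances is finite. There is $c>0$ such that, for all large $n$:*

*(i) $\|f_n-f\|_1\le n^{-c}$, and $\int\phi_\theta(1+z^4)|f/f_n-1|\le n^{-c}$ for all $\theta\in B_n$ with $v\le2v_*$;*

*(ii) $|y_i^n(k)|\le n^{-c}$ for all $i\le m_n$ and $k\ge n$;*

*(iii) the terms created from step $n$ onwards never have total weight above $n^{-1/2-c}$.*

*Moreover, for every $\eta>0$ and $C>0$, and all large $n$,*
$$f_n(x)\ge c_\eta e^{-(1+\eta)x^2/(2v_*)}\ \text{ for all }x,\qquad \sum_i\pi_iv_i^{-1}e^{C\mu_i^2}=O(1).\tag{4}$$

*Proof.* The integrals of $(1+x^2)f$ and $(1+x^2)f_n$ over $|x|>\log n$ decay faster than any power of $n$. By (A), (C) and Hölder's inequality, we can choose $\gamma\in(0,1/7]$ such that eventually
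$$\int(1+x^2)|f-f_n|\le n^{-\gamma},\qquad \sup_{\theta\in B_n}\int\phi_\theta(1+z^4)|f-f_n|\le n^{-\gamma}.\tag{5}$$

*Step 1: heavy terms.* Put $\kappa=\gamma/12$. For large $n$, a term with $\pi_i\ge n^{-\kappa}/2$ has $\sigma_i\ge n^{-2\kappa}$. For $p<\infty$ this follows from (A). For $p=\infty$ the $f_n$ are uniformly bounded, so $\pi_i/\sigma_i=O(1)$. Such a term satisfies
$$|\xi_{i,n}|\le|h(z_i)|/\pi_i\le n^{6\kappa}(1+x^2),$$
and so is $(\gamma/2,b)$-quiet.

Call a term *heavy* at time $N$ if $\pi_i\ge N^{-\kappa}$. By Lemma 1 and induction, a term heavy at a large time $N$ stays quiet forever and has displacement $O(N^{-\gamma/2})$. Applying Lemma 1 at later times shows that it converges, with positive limiting weight and variance.

Let $\omega_n$ be the part of $f_n$ created from step $N$ onwards, and let $w_n=\int\omega_n$. Then
$$n(w_{n+1}-w_n)=(1-P_n)\frac{\omega_n}{f_n}(X_{n+1})+P_n-w_n.\tag{6}$$
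Here $0\le\omega_n/f_n\le1$, and its conditional mean is within $n^{-\gamma}$ of $w_n$. The martingale argument of Lemma 1 gives $\sup_nw_n=O(N^{-\gamma})$. Take $N=\lceil n^{\kappa/2}\rceil$, before which only $O(n^{\kappa/2})$ terms were created. It follows that the terms not heavy at time $n$ have total weight $O(n^{-\gamma\kappa/2})$.

*Step 2: tails.* For now define $v_*$ using only the terms that converge with positive limiting weight and variance. By Step 1 there are such terms. Each limit satisfies $\pi\phi_\theta\le f$ almost everywhere, so $v_*\le1/(2b)$ for admissible $b$. A term with limiting variance close to $v_*$ gives the first bound in (4).

Terms heavy at time $n$ have variance at most $v_*+o(1)$. Hence, for $t>\tau_n$,
$$P(|X|>t)\le O(n^{-\gamma\kappa/2})+2\exp\{-(t-\tau_n)^2/(2v_*+o(1))\}.$$
Take $n=\lceil e^{Ct^2}\rceil$ with $C$ large, so that $\tau_n=o(t)$. This shows that every positive rational $b<1/(2v_*)$ is admissible.

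*Step 3: terms of bounded variance are quiet.* Choose $s>0$ so small that $f_n\ge n^{-\gamma/4}$ on $I_n=\{|x|\le s\sqrt{\log n}\}$. For every $\theta\in B_n$, (A) and (5) give
$$\int_{I_n}\phi_\theta(1+z^4)|f/f_n-1|\le n^{-\gamma/2},\qquad \sup_{I_n}\frac{\phi_\theta|h(z)|}{f_n}\le n^{1/3}.\tag{7}$$
Suppose also that $v\le V$, a constant. Off $I_n$ we have $|x-\mu|\ge|x|/2$, so $\phi_\theta(1+z^4)\le Ce^{-x^2/(10V)}$. By Step 2 there is an admissible $b$ such that, off $I_n$,
$$\phi_\theta(1+z^4)/f_n\le Ce^{-x^2/(20V)}e^{bx^2}\le Cn^{-s^2/(20V)}e^{bx^2}.$$
Thus, for some $c>0$ depending on $V$, the integral bound in (i) holds whenever $v\le V$, and every such term is $(c,b)$-quiet.

*Step 4: all terms persist.* Apply Step 3 with $V=2\bar v$, together with Lemma 1 and induction. A term created at a large step $t$ then has displacement $O(t^{-c})$ forever, and converges. Its weight stays below $2/t$. By (2) it stays in the interior of $B_{t+1}$ and is never clipped.

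Finitely many earlier terms remain. For each of them, (7) and $\tau_n^2+V_n=o(\log n)$ imply $\int\tilde\xi^{(1)}f\ge1-o(1)$, where $\tilde\xi^{(1)}$ is the first coordinate of $\tilde\xi$. The increment of $\log\pi_i$ is at least
$$n^{-1}\{\tilde\xi^{(1)}(X_{n+1})-1\}-P_nn^{-2/3}-O(n^{-4/3}).$$
The martingale part converges and the last two parts are summable. Hence $\log\pi_i\ge-o(\log n)$. The term is eventually heavy, so it converges, and by (A) it is eventually not clipped.

All variances are now bounded, so Step 3 and Lemma 1 give (i) and (ii), after decreasing $c$. Assertion (iii) follows from $\sum_{t\ge n}P_t/t=O(n^{a-1})$. The second bound in (4) follows from $\sum_tP_t\,t^{-1/2+o(1)}<\infty$. ∎

By (ii), all variances at time $n$ are at most $v_*+o(1)$. For such variances and each $\eta>0$, (4) gives, for large $n$,
$$\phi_\theta(x)(1+z^4)/f_n(x)\le C_\eta\,\sigma^{-1}\exp(C_\eta\mu^2+\eta x^2).\tag{8}$$

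Terms are *distinct* when their parameters $\theta$ differ. Terms which coincide remain together.

**Lemma 3.** *Almost surely, two terms can come to coincide only through clipping. Almost surely on $\mathcal E$, terms that never coincide have different limits.*

*Proof.* A new mean almost surely differs from all existing means. An unclipped update gives distinct terms $i,j$ the same mean only if $X$ is a zero of
$$n(\mu_i-\mu_j)f_n(x)+(x-\mu_i)\phi_{\theta_i}(x)-(x-\mu_j)\phi_{\theta_j}(x).$$
If this analytic function vanished identically, integration would give $\mu_i=\mu_j$, and then $\theta_i=\theta_j$. Its zeros therefore form a null set.

Suppose now that $\Delta_n=\theta_i-\theta_j$ is never zero but tends to zero. Put
$$U_n(\theta,x)=\frac{\phi_\theta(x)}{f_n(x)}\big(x-\mu,\ (x-\mu)^2-v\big),$$
and let $M_n(x)$ be the average of $\partial_\theta U_n(\theta,x)$ along the segment joining the two terms. For large $n$,
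$$\Delta_{n+1}=\{I+n^{-1}(1-P_n)M_n(X_{n+1})\}\Delta_n.$$
Since $\int U_n(\theta,\cdot)f_n=0$ for all $\theta$, we have $\int M_nf_n=0$. Lemma 2(i) then gives $\int M_nf=O(n^{-c})$. By (8) with $\eta$ small, $\int|M_n|^2f=O(1)$, and $|M_n(X_{n+1})|\le n^{1/10}$ eventually.

With $u_n=\Delta_n/|\Delta_n|$, the increment of $\log|\Delta_n|$ is thus
$$n^{-1}u_n^{T}M_n(X_{n+1})u_n+O(P_nn^{-9/10}+n^{-9/5}).$$
The conditional means, conditional variances and remainders are all summable. So $\log|\Delta_n|$ converges, a contradiction. ∎

At time $N$, give $(\mathbb R^3)^{m_N}$ the inner product $\langle y,y'\rangle=\sum_i\pi_i\,y_i\cdot y_i'$. Let $\xi_N=(\xi_{i,N})_i$ and define
$$A_Ny=\int\xi_N(x)\langle\xi_N(x),y\rangle f_N(x)\,dx.$$
This is the observed information relative to the complete-data information. Jensen's inequality gives
$$\langle\xi_N,y\rangle^2f_N\le\sum_i\pi_i\phi_{\theta_i}\,(h(z_i)\cdot y_i)^2,\tag{9}$$
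so $0\le A_N\le I$. The vector $\mathbf 1=(\mathbf e,\ldots,\mathbf e)=\int\xi_Nf_N$ satisfies $A_N\mathbf 1=\mathbf 1$.

**Lemma 4.** *Almost surely on $\mathcal E\cap\{m_n\to\infty\}$, for each $\eta>0$ we have $\|\xi_N(x)\|\le C_\eta e^{\eta x^2}$ for large $N$. There is a $C$ such that, for each $k$ and some $\lambda_k>0$, the $k$th largest eigenvalue of $A_N$ lies in $[\lambda_k,C/k]$ for all large $N$.*

*Proof.* The first claim follows from (4) and (8). For small $\eta$, it and (4) show that $\operatorname{tr}A_N=\int\|\xi_N\|^2f_N$ is bounded. This gives the upper bound $C/k$.

By Lemmas 2 and 3 we can choose $k$ terms with different limits. Let $y_i=t_i\mathbf e$ on these terms and $y_i=0$ elsewhere. By (4), $\sup f_N$ is bounded, so
$$\langle y,A_Ny\rangle\ge c\int\Big(\sum_i\pi_it_i\phi_{\theta_i}\Big)^2.$$
The right side converges to a positive definite form in $t$. The min–max principle gives the lower bound. ∎

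**Theorem 1.** *Let $f$ be sub-Gaussian and let the create rule satisfy (2). Almost surely on the event that (A), (B) and (C) hold, creation stops after finitely many steps, and $f$ is a finite normal mixture whose number of components equals the final number of distinct terms.*

*Proof.* If creation stops, the conclusion follows from Lemmas 2 and 3. Suppose that $\mathcal E\cap\{m_n\to\infty\}$ has positive probability.

*Step 1: two continuations.* Pass to a subset of positive probability on which $c\le1/7$ in Lemma 2 and $C$ in Lemma 4 are deterministic. Fix an integer $\ell\ge1/c$ and put $N'=N^\ell$. Let $W=[-\Lambda\sqrt{\log N},\Lambda\sqrt{\log N}]$. Since $v_*\le1/(2b)$, we can choose a deterministic $\Lambda$ so large that
$$P(X\notin W)\le N^{-\ell-1},\qquad \int_{W^c}\phi_\theta(1+z^4)\le N^{-1}\tag{10}$$
for large $N$, whenever $|\mu|\le2\sqrt{\log N}$ and $v\le2v_*$.

By Egorov's theorem there is a further subset $\Omega_1$ of positive probability on which the bounds in (A), Lemma 2 and Lemma 4 that we use below are uniform. In particular, for a constant $\lambda_0>0$ and all large $N$,
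$$\sup_W\|\xi_N\|\le N^{o(1)},\qquad \inf_Wf_N\ge N^{-O(1)},\tag{11}$$
and $A_N$ has a unit eigenvector $u$ with eigenvalue $\lambda\in[\lambda_0,c/(4\ell)]$.

Let $\mathcal F_N$ be the history at time $N$. Continue it twice, with independent observations and randomization, and mark the second continuation by primes. Both runs lie in $\Omega_1$ with probability
$$E\{P(\Omega_1\mid\mathcal F_N)^2\}\ge P(\Omega_1)^2.\tag{12}$$
We show that this probability tends to zero. We condition on a history satisfying the uniform bounds at time $N$, and write $A=A_N$. Pathwise estimates below are made on the event that both runs lie in $\Omega_1$. The symbol $\epsilon_N$ denotes any bound of the form $N^{-c+o(1)}$.

*Step 2: linearization.* Let $y_n=(y_i^N(n))_{i\le m_N}$. By Lemma 2(ii), $y_n$ stays in the convex set $\mathcal C=\{y:\max_i|y_i|\le N^{-c}\}$. Regard the parameters of these terms as functions of $y$, and put
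$$F(y,x)=\sum_{i\le m_N}\pi_i\phi_{\theta_i}(x),\qquad \Xi_i(y,x)=D_i\,\phi_{\theta_i}(x)h(z_i),$$
$$H(y)=\int_W\Xi(y,x)\Big(\frac{f(x)}{F(y,x)}-1\Big)dx.$$
Let $y\in\mathcal C$, with bars denoting time $N$. Where $|\bar z_i|\le\log N$, direct differentiation gives
$$\Xi_i=\bar\phi_i\{h(\bar z_i)+O(\epsilon_N)\},\quad \partial_{y_i}F=\bar\pi_i\bar\phi_i\{h(\bar z_i)+O(\epsilon_N)\},\quad |\partial_{y_i}\Xi_i|\le N^{o(1)}\bar\phi_i.\tag{13}$$
Where $|\bar z_i|>\log N$, the quantities $\Xi_i$, $\partial_{y_i}\Xi_i$ and $\bar\pi_i^{-1}\partial_{y_i}F$ are smaller than any power of $1/N$. By (11) they can be neglected on $W$. In particular, $F=f_N(1+O(\epsilon_N))$ on $W$.

We claim that, for $y,y'\in\mathcal C$,
$$\|H(y)-H(y')+A(y-y')\|\le\epsilon_N\|y-y'\|,\tag{14}$$
$$\Big\|\int_W\xi_N\{F(y,\cdot)-F(y',\cdot)\}-A(y-y')\Big\|\le\epsilon_N\|y-y'\|.\tag{15}$$
By (9) and (10), restricting the integral defining $A$ to $W$ changes it by $O(1/N)$ in norm. In the derivative of $H$, the part in which $\Xi$ is differentiated is block diagonal. It has norm at most $\epsilon_N$, by (13) and Lemma 2(i).

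The other part, applied to a vector $d$, is $-\int_W\Xi\,fF^{-2}\sum_j\partial_{y_j}F\cdot d_j$. Its $i$th block differs from that of the restricted $-Ad$ by at most $\sum_jk_{ij}\bar\pi_j|d_j|$, where
$$k_{ij}=N^{o(1)}\int_W\frac{\bar\phi_i\bar\phi_j}{f_N}\big(|f/f_N-1|+\epsilon_N\big).$$
This kernel is symmetric, and $\sum_jk_{ij}\bar\pi_j\le\epsilon_N$ by Lemma 2(i). Schur's test bounds its norm by $\epsilon_N$. Integrating along the segment from $y'$ to $y$ proves (14). The same argument, without the term $|f/f_N-1|$, proves (15).

*Step 3: the effect of the create rule.* By (10), with probability $1-o(1)$ all observations of both runs between $N$ and $N'$ lie in $W$. Put $\chi_n=1_W\,\Xi(y_n,\cdot)/F(y_n,\cdot)$. Then $\chi_N=1_W\xi_N$, and $\sup_x\|\chi_n-\chi_N\|\le\epsilon_N$ by (11) and (13).

We have $f_n=F(y_n,\cdot)+\omega_n$ and $\int\Xi_i=D_i\mathbf e$, and there is no clipping. Thus (3) becomes
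$$n(y_{n+1}-y_n)=H(y_n)+\Big\{\chi_n(X_{n+1})-\int\chi_nf\Big\}+R_n,$$
where
$$\|R_n\|\le N^{o(1)}\Big\{(1-P_n)\frac{\omega_n}{f_n}(X_{n+1})+P_n\Big\}+O(1/N).$$
By (6), the last expression in braces equals $n(w_{n+1}-w_n)+w_n$. Lemma 2(iii) therefore gives, whatever the rule does,
$$\sum_{N\le n<N'}\|R_n\|/n\le N^{-1/2-c+o(1)}.\tag{16}$$

Next apply Doob's $L_2$ inequality, stopping if $y_n$ leaves $\mathcal C$. With probability $1-o(1)$, the partial sums of the centered variables $\chi_N(X_{n+1})/n$ have norm at most $N^{-1/2+c/4}$. Those of the centered variables $(\chi_n-\chi_N)(X_{n+1})/n$ have norm at most $N^{-1/2-c/2}$.

By (14), the difference $d_n=y_n-y_n'$ satisfies $d_N=0$ and
$$d_{n+1}=(I-A/n)d_n+n^{-1}\{\chi_N(X_{n+1})-\chi_N(X'_{n+1})\}+O(\epsilon_N\|d_n\|/n)+\rho_n,\tag{17}$$
where the partial sums of $\rho_n$ are $O(N^{-1/2-c/2})$.

Products of the matrices $I-A/n$ are contractions, and adjoining the factor with index $n$ changes a product by at most $1/n$. By summation by parts, each input to (17) contributes at most $O(\log N)$ times its largest partial sum. Absorbing the term containing $\epsilon_N$, we obtain
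$$\max_{N\le n\le N'}\|d_n\|\le N^{-1/2+c/3}.\tag{18}$$
Taking the inner product of (17) with $u$ now gives
$$\langle u,d_{N'}\rangle=S+O(N^{-1/2-c/3}),\qquad S=\sum_{n=N}^{N'-1}\frac{p_n}{n}\{\psi(X_{n+1})-\psi(X'_{n+1})\},$$
where $\psi=\langle u,\chi_N\rangle$ and $p_n=\prod_{n<k<N'}(1-\lambda/k)\asymp(n/N')^\lambda$.

*Step 4: the contradiction.* Both estimates at time $N'$ are within $N^{-1}$ of $f$ in $L_1$. By Lemma 2(iii),
$$\|F(y_{N'},\cdot)-F(y'_{N'},\cdot)\|_1=O(N^{-1/2-c}).$$
Then (11), (15) and (18) give $\|Ad_{N'}\|\le N^{-1/2-2c/3+o(1)}$. Since $\lambda\ge\lambda_0$, it follows that
$$|S|\le CN^{-1/2-c/3}.\tag{19}$$

Given $\mathcal F_N$, however, $S$ is a sum of independent variables that do not involve the later decisions of the rule. Since $\lambda<1$, the vector $u$ is orthogonal to $\mathbf 1$. So $\langle u,\xi_N\rangle$ has mean zero and variance $\lambda$ under $f_N$. By (9)–(11) and Lemma 2(i), $\psi$ has variance $\lambda+o(1)$ under $f$, and $|\psi|\le N^{o(1)}$.

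The part of $S$ with $N\le n<2N$ therefore has standard deviation at least a constant times $N^{-1/2-\ell\lambda}\ge N^{-1/2-c/4}$. Condition on the other summands and apply the Berry–Esseen theorem. The probability of (19) is at most $O(N^{-c/12})+N^{-1/2+o(1)}$. This contradicts (12). ∎

**Corollary 1.** *Let $f$ be sub-Gaussian, let the rule satisfy (2), and take $p=1$. Almost surely on the event that (A) and (B) hold and $m_n\to\infty$,*
$$\limsup_{n\to\infty}\frac{\log\|f_n-f\|_1}{\log n}=0.$$
*If $f$ is a mixture of $k$ normals, the condition $m_n\to\infty$ may be replaced by the presence of more than $k$ distinct terms at all large times.*

We now show that the exponent in (B) cannot be increased. Write $\mathcal Kq=\int\phi_\theta\,q(\theta)\,d\theta$. We first represent $\phi$ as a continuous mixture with bounded means.

**Lemma 5.** *There is a probability density $G_*$, supported in $[-1,1]\times[3/4,1]$, such that $\mathcal KG_*=\phi$ and $G_*^\eta$ is Lipschitz on $\mathbb R^2$ for every $\eta\in(0,1)$.*

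*Proof.* Stop a standard Brownian motion at $T$, the smaller of 1 and its exit time from $(-1,1)$. Let $Z$ be its value then. All negative moments of $T$ are finite, and optional stopping gives $Ee^{tZ-t^2T/2}=1$ for all $t$.

Let $\beta(r,s)$ be a probability density on $[1/4,1/2]\times[-1,1]$ which is a product of two rescaled copies of the bump $\exp\{-1/(1-t^2)\}$. It satisfies $|\nabla\beta|\le C_\eta\beta^{1-\eta}$. Push the measure $e^{sZ-s^2T/2}\beta(r,s)\,dr\,ds$ forward by
$$\mu=r(Z-sT),\qquad v=1-r^2T.$$
Call the resulting density $G_{Z,T}$, and let $G_*=EG_{Z,T}$. The support is as claimed, and
$$\int e^{t\mu+t^2v/2}G_*=e^{t^2/2}\int\beta(r,s)\,Ee^{(s+rt)Z-(s+rt)^2T/2}\,dr\,ds=e^{t^2/2}.$$
Hence $\mathcal KG_*=\phi$.

The map has Jacobian $2r^2T^2$, and its inverse has derivatives $O(T^{-2})$. Thus $|\nabla G_{Z,T}|\le C_\eta T^{-4}G_{Z,T}^{1-\eta}$. Hölder's inequality gives $|\nabla G_*|\le C_\eta(ET^{-4/\eta})^\eta G_*^{1-\eta}$, which proves the Lipschitz claim. ∎

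**Theorem 2.** *Let $f=\phi$, $a\in(1/2,1)$ and $\alpha>0$. Suppose the boxes contain $[-2,2]\times[1/4,2]$, and $\bar v\ge1$. There are a time $n_0$ and a create rule satisfying (2) with the following property. Start from one term having the mean and variance of the first $n_0$ observations, clipped if necessary. Then with probability at least $1-\alpha$,*
$$m_n\asymp n^a\qquad\text{and}\qquad \|f_n-\phi\|_p=O(n^{a-1})\quad\text{for all }p\in[1,\infty].$$

*Proof.* Take $n_0=2^J$ with $J$ large. *Stage* $j\ge J$ consists of the steps $2^j\le n<2^{j+1}$. Put $r_j=2^{-(1-a)j}$. Constants below do not depend on $j$ or $J$.

*Step 1: layers.* Let $G=r_JG_*/\max G_*$ and $\varepsilon=\int G=O(r_J)$, so that $\mathcal KG=\varepsilon\phi$. Write $G=\sum_{j\ge J}G_j$, and define two families of sets, by
$$G_j=\min(G,r_j)-\min(G,r_{j+1}),\quad Q_j=\{G\ge r_{j+1}\},\quad T_j=\{G\ge(r_j+r_{j+1})/2\}.$$
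Then $G_j\le r_j$, $G_j$ vanishes off $Q_j$, and $G_j\ge cr_j$ on $T_j$. The sets $T_j$ increase and have area bounded below, so $\int G_j\asymp r_j$. By Lemma 5, the $3s_j$-neighborhood of $Q_j$ lies in $T_{j+1}$, where $s_j=c_\eta r_j^\eta$.

*Step 2: spreading a term.* Choose a smooth cutoff $\zeta$ equal to 1 within $2s_j$ of $Q_j$ and supported within $3s_j$ of it, with derivatives of order $k$ bounded by $C_ks_j^{-k}$. The function $\theta\mapsto\phi_\theta(x)$ is annihilated by $\partial_v-\frac12\partial_\mu^2$. Let $\Gamma$ be the fundamental solution of this operator. Apply the operator to $\zeta(\theta)\phi_\theta(x)$, convolve with $\Gamma$, and integrate by parts. For $\theta$ within $s_j$ of $Q_j$ this gives
$$\phi_\theta=\mathcal K\,k_j(\theta,\cdot),\qquad k_j(\theta,\theta')=\Gamma(\theta-\theta')\big(\zeta_v-\tfrac12\zeta_{\mu\mu}\big)(\theta')+\partial_{\mu'}\{\Gamma(\theta-\theta')\zeta_\mu(\theta')\}.$$
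The function $k_j(\theta,\cdot)$ is supported in $T_{j+1}$, at distance at least $s_j$ from $\theta$. So $k_j$ and its first derivatives are bounded by a fixed power of $1/s_j$. Choosing $\eta$ small, we may take this bound to be $M_j=Cr_j^{-\eta'}$, with
$$\eta'<1/2,\qquad (1+\eta')(1-a)<1/2.\tag{20}$$

*Step 3: the rule.* Let $F_n$ be the part of $f_n$ formed by the created terms. If term $i$ was created in stage $l(i)$, put
$$Y_n=\sum_{i\ge2}\pi_i\,k_{l(i)}(\theta_i,\cdot),\qquad\text{so that }\mathcal KY_n=F_n.$$
The rule keeps a signed correction $L_j$, starting from $L_J=0$:
$$q_j=G_j-L_j,\qquad L_{j+1}=Y_{2^{j+1}}-Y_{2^j}-\int k_j(\theta,\cdot)q_j(\theta)\,d\theta.$$
At the start of stage $j$ it checks that each created term is within $s_{l(i)}$ of its initial position, and that $|L_j|\le G_j/2$. If a check fails, it stops creating forever. Until then $q_j\ge0$, $\int q_j\asymp r_j$, and by induction
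$$F_{2^j}=\mathcal K\Big(L_j+\sum_{J\le l<j}G_l\Big)=\varepsilon\phi+\mathcal K\{L_j-\min(G,r_j)\}.\tag{21}$$

At step $n$ of stage $j$, on observing $x$, the rule creates a term with variance in $dv$ with probability $n2^{-j}q_j(x,v)\,dv/\phi(x)$. The total probability is $O(r_j)<1$, and (2) holds. Given the start of the stage, the creations are independent, with parameter intensity $n2^{-j}q_j$ at step $n$. The weight created during the stage thus has expected density $q_j$.

*Step 4: four likely events.* The following hold simultaneously, in all stages before the rule stops, with probability tending to one as $J\to\infty$.

(a) For all $n\ge n_0$, $X_{n+1}^2\le4\log n$ and $|\sum_{t\le n}X_t|+|\sum_{t\le n}(X_t^2-1)|\le n^a$.

(b) Stage $j$ has between $c2^jr_j$ and $C2^jr_j$ creations.

(c) With $\theta^{(n)}$ the parameter created at step $n$,
$$\Big\|\sum_{n\text{ in stage }j}\frac{P_n}{n}k_j(\theta^{(n)},\cdot)-\int k_j(\theta,\cdot)q_j(\theta)\,d\theta\Big\|_\infty\le CjM_j2^{-j/2}.$$

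(d) For each created term and each stage $j$, measure displacement from the start of the stage or from the term's creation, whichever is later. The partial sums over the stage of the centered variables
$$n^{-1}D_i\,\xi_{i,n}(X_{n+1})\,1\{X_{n+1}^2\le4\log n\}$$
are at most $j2^{-j/2}$. Here we include only times at which $|D_i|\le2$ and $|\xi_{i,n}(x)|\le Ce^{0.02x^2}$ for all $x$.

Events (a) and (b) follow from Chernoff bounds. For (c), use Hoeffding's inequality on a grid of mesh $2^{-j}$, and the derivative bound on $k_j$. In (d) the increments are $O(2^{-0.92j})$ and the total conditional variance is $O(2^{-j})$, so Freedman's inequality applies. In both (c) and (d) the failure probability for stage $j$ is $O(4^je^{-cj^2})$. By (20), the bounds in (c) and (d) are $o(r_j)$.

*Step 5: induction.* On these events, for large $J$, we prove the following by induction on time.

(H1) The initial term has weight at least $1/2$ and parameter within $0.01$ of $(0,1)$.

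(H2) Displacements of created terms within each stage $j$ are at most $Jr_j$.

(H3) The rule has not stopped and no clipping has occurred.

They hold at time $n_0$ by (a). Suppose they hold up to a time $n$ in stage $j$. A term created in stage $l$ has then moved by $O(Jr_l)<s_l$, so it lies in the support of $G$. By (b), the terms from stage $l$ have total weight $O(r_l)$. For every term, $\phi_\theta|h(z)|$ and $|\nabla_\theta\phi_\theta|$ are at most $Ce^{-0.49x^2}$, while $f_n\ge ce^{-0.51x^2}$. Hence $|\xi_{i,n}|\le Ce^{0.02x^2}$. By (a), the next step moves each mean and variance by $O(n^{-0.9})$, and so involves no clipping.

Since the stage began, weight $O(r_j)$ has been created, and terms of total weight $O(r_J)$ have been displaced by at most $Jr_j$. Therefore (21) gives
$$|F_n-\varepsilon\phi|\le Cr_je^{-0.49x^2}.\tag{22}$$

To control the initial term, let $S_{k,n}=\int x^kf_n$ for $k=1,2$. Expanding (1) and using $\sum_i\pi_ig_i=1/n$, we find
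$$nS_{k,n+1}=(n-1)S_{k,n}+X_{n+1}^k+O(P_n+n^{-0.9}).\tag{23}$$
Summing this and using (a) and (b), the first two moments of $f_n$ are within $O(r_j)$ of those of $\phi$. Subtract the moments of $F_n$, which are controlled by (22). The initial term then has weight $1-\varepsilon+O(r_j)$, mean $O(r_j)$ and variance $1+O(r_j)$. Consequently
$$|f_n-\phi|\le Cr_je^{-0.49x^2}.\tag{24}$$

Now sum (3) over the current stage for a created term. The drift is $O(r_j)$ by (24). The truncation in (d) contributes $O(2^{-j})$, and the martingale contributes $o(r_j)$. Creation steps contribute $O(r_j)$ by (b), since they occur only when $|X_{n+1}|\le1$. Thus (H2) holds at time $n+1$, once $J$ exceeds an absolute multiple of these constants.

If the stage ends at $n+1$, split $L_{j+1}$ into the expression in (c) and the changes due to displacement. This gives
$$\|L_{j+1}\|_\infty\le o(r_j)+CJr_j\sum_{l\ge J}r_lM_l.$$
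By (20), the right side is an arbitrarily small multiple of $r_j$ when $J$ is large. Also $L_{j+1}$ is supported in $T_{j+1}$, where $G_{j+1}\ge cr_j$. The checks therefore succeed, and (H3) holds.

Finally, (22) now holds at time $n+1$, and together with (23) it gives (H1). The induction is complete, and the theorem follows from (b) and (24). ∎

*Note 1:* The boxes in Theorem 2 can be chosen to satisfy (A). Its runs then meet every hypothesis of Theorem 1 except $a<1/2$.

*Note 2:* The rule in Theorem 2 uses knowledge of the target. It shows that Theorem 1, which allows such knowledge, is sharp. It is not proposed as a practical estimator.

## 4. THE SIMULATION EXAMPLES

The first two examples of reference (1) are a standard normal density and a mixture of two normals. From samples of size up to 1000, the fitted $L_1$ exponents are $0.4856$ and $0.3734$. The displayed estimates have seven and nine terms.

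Both densities are sub-Gaussian. By Corollary 1, under (2), (A) and (B), neither exponent can persist, and no smaller positive exponent can replace it. One distinct surplus term is enough for this conclusion. This is a statement about the constrained procedure as $n\to\infty$, and does not dispute the finite-sample curves.

At the standard normal density, the dependence on the number of terms is not monotone. A single term essentially computes the sample mean and variance. With at least two distinct terms and at most $O(n^a)$, $a<1/2$, there is no algebraic rate. With $n^a$ terms and $a$ just above $1/2$, Theorem 2 gives a rate close to $n^{-1/2}$ again.

The third example is log-normal, so Theorem 1 does not apply. Here (A) alone excludes an algebraic $L_1$ rate. The target has mass $n^{-o(1)}$ beyond $\log n$, whereas the mass of $f_n$ there decays faster than any power of $n$.

## 5. DISCUSSION

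Slow creation of terms is the condition under which adaptive mixtures were argued to be consistent. For sub-Gaussian densities and the recursion of Section 2, slow and unending creation also rules out every algebraic rate. The obstruction is not approximation error, since it occurs when the target is a single normal density.

The restrictions deserve emphasis. Theorem 1 does not cover terms placed at distance of order $\sqrt{\log n}$, as an unconstrained distance-threshold rule may do. Variance floors that decrease algebraically are covered only for the uniform norm. Larger gains,$^{(7)}$ larger initial weights, and splitting, merging or deleting terms all change the recursion, and so may avoid the lower bound.

Three questions remain open: the exact rate below the threshold, the behavior when $m_n=n^{1/2+o(1)}$, and the number of terms needed by a single data-driven rule over a nonparametric class.
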